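# Maximum Principle with Data Discontinuous in the Control: Exact Measurability Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Pontryagin maximum principle is known for an arbitrary control set if the data are continuous in the control, and for a Borel control set if they are only Lebesgue–Borel measurable. We study how far these results can be combined, for infinite-horizon problems with a constant control set, under the regularity and growth assumptions of Aseev and Veliov. The principle holds for all data with countably many discontinuities in the control if and only if the control set is universally measurable. It holds for all data of the first Baire class in the control if and only if this set is capacitable for a certain family of Choquet capacities. We also characterize the nonnegative state-independent costs that are compatible with every control set. In an example with linear dynamics, quadratic utility, one fixed cost, and a bounded convex control set, the unique optimal process violates the principle at every instant. A universally measurable convex set gives a violation on a set of full outer measure. Validity of the principle for all coanalytic control sets is independent of ZFC.

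**Keywords:** infinite horizon, Pontryagin maximum principle, fixed costs, Lebesgue–Borel measurability, capacitability.

## 1. INTRODUCTION

A fixed cost makes the instantaneous utility of an economic model a discontinuous function of the control. Necessary optimality conditions for such models require a version of the maximum principle in which continuity in the control is not assumed.

In the classical theory [19] the data are continuous in the control, while the control set $U\subset\mathbb R^m$ is arbitrary. The same is true of the infinite-horizon results in [2, 3, 7], where the adjoint variable is given by the Cauchy type formula of [1]. Aseev and Veliov [4] removed the continuity assumption from this result and from Halkin's theorem [11]. Following the finite-horizon theory [9], they required Lebesgue–Borel (LB) measurability of the data and of the graph of the control constraint. A constant control set must then be Borel. The survey [5] retains LB measurability. Khlopin's conditions [15], which need no asymptotic assumptions, are stated for continuous dependence on the control and closed $U$.

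Thus one line of results restricts the data and the other restricts the control set. It is natural to look for a theorem containing both. Failing that, one might expect universal measurability, familiar from stochastic control [8], to be enough, since it makes every superposition with a measurable control measurable.

The purpose of this paper is to show that both expectations are false and to find the exact requirements. For LB measurable data and constant $U$ we obtain the following correspondence.

| Dependence of the data on the control | Necessary and sufficient condition for the maximum principle to hold for all such data |
|---|---|
| continuous | none |
| countably many discontinuities | $U$ is universally measurable |
| first Baire class | $U$ is capacitable (Definition 2.2) |

The three classes of sets are different. We also solve the converse problem of describing the nonnegative state-independent costs that allow an arbitrary $U$. Two further extensions cannot be decided in ZFC, the usual axioms of set theory, which we assume to be consistent. One is the extension of the last row to all LB measurable data. The other is the extension of the theorems of [4] from Borel to coanalytic control sets.

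The proofs combine the theorems of [4] with results of descriptive set theory, which are stated where they are used. Two ideas are borrowed. Our universally measurable example rests on Grzegorek's theorem [10], applied in the way found by Fremlin for a question on real functions [20, Proposition 0.2]. Theorem 4.2 is close in spirit to a result of Maitra, Purves, and Sudderth [17], who proved that measurability of the value in certain discrete-time gambling problems is equivalent to measurability of all $\mathbf\Sigma^1_2$ sets. We are not aware of earlier results of either kind for the maximum principle.

Section 2 contains the setting and three auxiliary lemmas. The characterizations are proved in Section 3. Section 4 is devoted to the example with a fixed cost and its consequences.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARY RESULTS

Let $G\subset\mathbb R^n$ be open and convex, let $x_0\in G$, and let $U\subset\mathbb R^m$ be any nonempty set. We study the problem $(P)$:

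$$\int_0^\infty f^0(t,x(t),u(t))\,dt\to\max,$$

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U.$$

The functions $f$ and $f^0$ are defined on $[0,\infty)\times G\times\mathbb R^m$ and satisfy the standing assumptions of [4]. For almost every $t$ and all $u$ they are continuously differentiable in $x$. For each $x$, the functions $f,f^0,f_x,f^0_x$ are LB measurable, that is, measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in $u$.

A *control* is a Lebesgue measurable function $u\colon[0,\infty)\to\mathbb R^m$ with values in $U$. A pair $(x(\cdot),u(\cdot))$ is *admissible* if the trajectory exists in $G$ on $[0,\infty)$ and the utility is locally integrable along it. Denote the integral of the utility over $[0,T]$ by $J_T(x,u)$. An admissible pair $(x_*,u_*)$ is called

- *strongly optimal* if $J_T(x_*,u_*)$ has a finite limit as $T\to\infty$ and this limit is at least $\limsup_{T\to\infty}J_T(x,u)$ for each admissible pair;
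- *finitely optimal* if for each $T$ it maximizes $J_T$ among the processes on $[0,T]$ with the same endpoints;
- *locally weakly overtaking optimal* (LWOO) if, for some $\delta>0$, each admissible pair with $\operatorname{meas}\{u\ne u_*\}\le\delta$ satisfies $\liminf_{T\to\infty}[J_T(x,u)-J_T(x_*,u_*)]\le0$.

The first property implies the other two. The following assumptions on $(x_*,u_*)$ come from [4].

**Assumption (A1).** *For some continuous $\gamma(\cdot)>0$ and locally integrable $\varphi(\cdot)$, the closed ball of radius $\gamma(t)$ about $x_*(t)$ lies in $G$ for all $t$, and on this ball $\|f_x(t,x,u_*(t))\|+\|f^0_x(t,x,u_*(t))\|\le\varphi(t)$ for almost all $t$.*

**Assumption (A2).** *For some integrable $\lambda(\cdot)$ and all $\zeta$ near $x_0$, the control $u_*$ generates a trajectory $x(\zeta;\cdot)$ in $G$ on $[0,\infty)$ starting from $\zeta$, and*

$$\max_{x\in[x(\zeta;t),x_*(t)]}\big|\langle f^0_x(t,x,u_*(t)),x(\zeta;t)-x_*(t)\rangle\big|\le\|\zeta-x_0\|\lambda(t)\quad\text{a.e.}$$

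Put $\mathcal H(t,x,u,\psi^0,\psi)=\psi^0f^0(t,x,u)+\langle f(t,x,u),\psi\rangle$. A *multiplier* is a nonzero pair $(\psi^0,\psi(\cdot))$ such that $\psi^0\ge0$ and $\psi(\cdot)$ is a locally absolutely continuous solution of

$$\dot\psi(t)=-\mathcal H_x(t,x_*(t),u_*(t),\psi^0,\psi(t)).\tag{2.1}$$

Given a multiplier, set

$$\Delta(t,u)=\mathcal H(t,x_*(t),u,\psi^0,\psi(t))-\mathcal H(t,x_*(t),u_*(t),\psi^0,\psi(t)).$$

The *maximum condition* at time $t$ is

$$\Delta(t,u)\le0\quad\text{for all }u\in U.\tag{2.2}$$

**Theorem A** [4, Theorems 2.1 and 3.1]. *Replace the constraint in $(P)$ by $u(t)\in U(t)$, where $U(\cdot)$ has nonempty values and an LB measurable graph. Then the following statements hold, with $U(t)$ in place of $U$ in (2.2).*

(I) *Each finitely optimal pair satisfying* (A1) *has a multiplier for which (2.2) holds almost everywhere.*

(II) *For each LWOO pair satisfying* (A1) *and* (A2)*, condition (2.2) holds almost everywhere with the multiplier*

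$$\psi^0=1,\qquad\psi(t)=Z(t)\int_t^\infty Z(s)^{-1}f^0_x(s,x_*(s),u_*(s))\,ds,\tag{2.3}$$

*where $\dot Z=-[f_x(t,x_*(t),u_*(t))]^*Z$ and $Z(0)=I$.*

**Definition 2.1.** We say that *the maximum principle holds* in $(P)$ if both (I) and (II) are true for this problem. We call $(P)$ *anomalous* if it has a strongly optimal pair that satisfies (A1) and (A2) but has no multiplier for which (2.2) holds almost everywhere.

In an anomalous problem both (I) and (II) are false. In particular, allowing $\psi^0=0$ does not help.

A set of times is called *nonnull* if its outer Lebesgue measure $\operatorname{meas}^*$ is positive. For $A\subset[0,\infty)\times\mathbb R^m$ and $S\subset\mathbb R^m$, write

$$A_t=\{u:(t,u)\in A\},\qquad A^-(S)=\{t:A_t\cap S\ne\varnothing\},\qquad\kappa_A(S)=\operatorname{meas}^*A^-(S).$$

For compact $A$ the function $\kappa_A$ is a Choquet capacity. It measures the time during which the moving set $A_t$ meets $S$.

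**Definition 2.2.** The set $U$ is *capacitable* if, for every compact $A$,

$$\kappa_A(U)=\sup\{\kappa_A(K):K\subset U,\ K\text{ compact}\}.$$

A set $A$ is *$U$-thin* if every control satisfies $(t,u(t))\notin A$ for almost all $t$.

Recall also that a set is *universally measurable* if it is measurable for the completion of each Borel probability measure. Analytic sets are the projections of Borel sets, coanalytic sets are their complements, and $\mathbf\Sigma^1_2$ sets are the projections of coanalytic sets. A *Bernstein set* is a set such that neither it nor its complement contains an uncountable compact set. Such sets exist in every $\mathbb R^m$ (see [14]).

The first lemma isolates the part of Theorem A that needs no condition on $U$.

**Lemma 2.1.** *Let $U$ be arbitrary, and let $(x_*,u_*)$ satisfy the hypotheses of* (I) *or* (II)*. Then there is a multiplier, given by (2.3) in case* (II)*, for which the set $\{(t,u):\Delta(t,u)>0\}$ is $U$-thin.*

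**Proof.** Let $v_1,\dots,v_k$ be controls. The mapping $U(t)=\{u_*(t),v_1(t),\dots,v_k(t)\}$ has an LB measurable graph, and the pair remains optimal under this smaller constraint. In case (II) the assertion follows from Theorem A with $k=1$.

In case (I), normalize the multipliers by $\psi^0+\|\psi(0)\|=1$. By (A1), equation (2.1) is linear with locally integrable coefficients, so $\Delta(t,u)$ depends linearly on $(\psi^0,\psi(0))$. Hence the normalized multipliers with $\Delta(t,v(t))\le0$ a.e. form a compact set $M(v)$. By Theorem A, every finite intersection $M(v_1)\cap\dots\cap M(v_k)$ is nonempty. Therefore all the sets $M(v)$ have a common element. $\square$

Approximation of $x_*$ by step functions shows that $\Delta$ is LB measurable outside a null set of times. Moreover, an LB measurable set agrees with a Borel set outside a null set of times. We can therefore choose a Borel null set $N$, containing all exceptional times in the assumptions on the data, such that

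$$\Gamma=\{(t,u):t\notin N,\ \Delta(t,u)>0\}\tag{2.4}$$

is Borel. For the multiplier of Lemma 2.1 this set is $U$-thin. To establish the maximum principle it suffices to prove that $\kappa_\Gamma(U)=0$.

We use the Yankov–von Neumann theorem [14, Theorem 18.1] in the following form: the projection of an analytic subset of $[0,\infty)\times\mathbb R^m$ to the time axis is Lebesgue measurable, and the subset has a Lebesgue measurable selection over this projection.

**Lemma 2.2.** (i) *A Borel set $A$ is $U$-thin if and only if $\kappa_A(K)=0$ for all compact $K\subset U$. In this case $\kappa_A(S)=0$ for all analytic $S\subset U$.*

(ii) *The set $U$ is capacitable if and only if $\kappa_A(U)=0$ for all compact $U$-thin sets $A$.*

**Proof.** (i) Let $S\subset U$ be analytic with $\kappa_A(S)>0$. A measurable selection of $A\cap([0,\infty)\times S)$, extended by a constant from $U$, is a control showing that $A$ is not $U$-thin. Conversely, suppose that a control satisfies $(t,u(t))\in A$ on a set of positive measure. By Lusin's theorem it is continuous on a compact subset $B$ of this set with positive measure. Then $K=u(B)\subset U$ is compact and $\kappa_A(K)>0$.

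(ii) Necessity follows from (i). Suppose that $U$ is not capacitable. Choose a compact $A$ for which $\kappa_A(U)$ exceeds the supremum $s$ in Definition 2.2. Take increasing compact sets $K_j\subset U$ with $\kappa_A(K_j)\to s$, and put $Q=\bigcup_jA^-(K_j)$. This is a Borel set of measure $s$, so $A^-(U)\setminus Q$ is nonnull. Hence some compact $B\subset[0,\infty)\setminus Q$ meets $A^-(U)$ in a nonnull set.

The compact set $A'=A\cap(B\times\mathbb R^m)$ has $\kappa_{A'}(U)>0$. For compact $K\subset U$,

$$s\ge\kappa_A(K_j\cup K)\ge\kappa_A(K_j)+\kappa_{A'}(K).$$

Letting $j\to\infty$ gives $\kappa_{A'}(K)=0$. Thus $A'$ is $U$-thin. $\square$

In particular, the maximum principle holds whenever $U$ is analytic. The next lemma produces anomalous problems.

**Lemma 2.3.** *Let $A$ be a Borel $U$-thin set with $\kappa_A(U)>0$. Then there is an anomalous problem with control set $U$, with $n=1$, a smooth function $f=f(u)$, and $f^0=e^{-t}\mathbf 1_A(t,u)$.*

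**Proof.** By Lemma 2.2(i), the set $U$ is uncountable. Choose distinct points $u_0,u_+,u_-\in U$ and a bounded smooth $f$ with $f(u_0)=0$ and $f(u_\pm)=\pm1$. Let $G=\mathbb R$ and $x_0=0$.

Every control has zero utility almost everywhere, so $u_*\equiv u_0$ is strongly optimal. The data do not depend on $x$. Hence (A1) and (A2) hold, and $\psi$ is constant for every multiplier. For almost all $t$,

$$\Delta(t,u)=\psi^0e^{-t}\mathbf 1_A(t,u)+\psi f(u).$$

If (2.2) holds almost everywhere, the choices $u=u_\pm$ give $\psi=0$. Then $\psi^0>0$, and (2.2) fails at almost every point of the nonnull set $A^-(U)$. $\square$

## 3. EXACT CONDITIONS FOR THE MAXIMUM PRINCIPLE

Whenever we say that the data have some property as functions of $u$, we mean that each component of $(f,f^0)(t,x,\cdot)$ has it for almost every $t$ and all $x$. Functions of the first Baire class are the pointwise limits of sequences of continuous functions. They include all semicontinuous functions and their linear combinations.

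**Theorem 3.1.** *Let $U\subset\mathbb R^m$ be nonempty.*

(i) *The maximum principle holds in all problems $(P)$ with control set $U$ whose data have at most countably many discontinuities in $u$ if and only if $U$ is universally measurable.*

(ii) *It holds in all problems $(P)$ with control set $U$ whose data are of the first Baire class in $u$ if and only if $U$ is capacitable.*

*If the condition on $U$ fails, the corresponding class contains an anomalous problem with smooth $f$ and upper semicontinuous $f^0$. In case* (i)*, one discontinuity in $u$ for each $t$ is enough.*

**Proof.** *Sufficiency in* (i). Let $\Gamma$ be the set (2.4), and let $D$ be a countable dense subset of $U$. Constant functions with values in $D$ are controls. After enlarging $N$, we may thus assume that $\Gamma_t\cap D=\varnothing$ for all $t$. Each point of $\Gamma_t\cap\overline U$ is then a discontinuity point of $\Delta(t,\cdot)$, so the Borel set $\Gamma\cap([0,\infty)\times\overline U)$ has countable sections.

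By the Lusin–Novikov theorem [14, Theorem 18.10], such a set is a countable union of graphs of Borel functions $g_j$ with Borel domains. Since $U$ is universally measurable, $g_j^{-1}(U)$ is Lebesgue measurable. The function equal to $g_j$ on this set and to $u_*$ elsewhere is a control. As $\Gamma$ is $U$-thin, $g_j^{-1}(U)$ is null. Hence $\Gamma^-(U)=\bigcup_jg_j^{-1}(U)$ is null.

*Necessity in* (i). Suppose that $U$ is not measurable for the completion of a Borel probability measure $\mu$. Represent $\mu$ as the image of Lebesgue measure under a Borel map $g\colon[0,1]\to\mathbb R^m$.

The set $E=g^{-1}(U)$ is not Lebesgue measurable. Otherwise Lusin's theorem would exhaust $E$ and its complement, up to null sets, by countably many compact sets on which $g$ is continuous. Their images would give $\sigma$-compact subsets of $U$ and of $\mathbb R^m\setminus U$ of total $\mu$-measure one.

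Let $Q\subset E$ be a Borel set whose measure equals the inner measure of $E$. Then $E\setminus Q$ is nonnull and has inner measure zero. By Lusin's theorem there is a compact $B\subset[0,1]\setminus Q$ such that $g|_B$ is continuous and $B\cap E$ is nonnull. The graph $A$ of $g|_B$ is compact, and $\kappa_A(U)>0$. For any control, $\{t\in B:u(t)=g(t)\}$ is a measurable subset of $E\setminus Q$ and is therefore null. Thus $A$ is $U$-thin, and Lemma 2.3 applies.

*Sufficiency in* (ii). Since $\Delta(t,\cdot)$ is of the first Baire class, each $\Gamma_t$ is $\sigma$-compact. By Saint Raymond's theorem, a Borel set with $\sigma$-compact sections is a countable union of Borel sets with compact sections [14, Theorem 35.46]. For each of these sets, the section is a Borel function of $t$ with values in the space of compact sets [14, Theorem 28.8].

By Lusin's theorem, this function is continuous on each member of a sequence of compact sets covering almost all of $[0,\infty)$. The part of the Borel set lying over any such compact set is compact. Consequently, outside a null set of times, $\Gamma$ is a countable union of compact sets $A_j\subset\Gamma$. They are $U$-thin, so $\kappa_{A_j}(U)=0$ by Lemma 2.2(ii). Hence $\kappa_\Gamma(U)=0$.

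*Necessity in* (ii). Lemma 2.2(ii) gives a compact $U$-thin set $A$ with $\kappa_A(U)>0$. Apply Lemma 2.3, noting that $e^{-t}\mathbf 1_A$ is upper semicontinuous. $\square$

We now reverse the question: we fix the discontinuous part of the utility and allow every control set.

**Definition 3.1.** An LB measurable cost $c\colon[0,\infty)\times\mathbb R^m\to[0,\infty)$ is *persistent* if, for every measurable set $B$ of positive measure and every measurable $v\colon B\to\mathbb R^m$,

$$\operatorname*{ess\,inf}_{s\in B}c(s,v(t))\le c(t,v(t))\quad\text{for almost all }t\in B.\tag{3.1}$$

Roughly speaking, an action that is cheap at one instant must be almost as cheap on a set of times of positive measure. Any cost $a(t)c_0(u)$ with measurable $a\ge0$ and Borel $c_0\ge0$ is persistent. This covers the usual discounted charge for $u\ne0$. Any cost continuous in $t$ is also persistent, since (3.1) then holds at the density points of $B$.

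**Theorem 3.2.** *Let $c\ge0$ be LB measurable. Consider all problems $(P)$, with arbitrary $U\subset\mathbb R^m$, in which $f$ and $f^0+c$ are continuous in $u$. If $c$ is persistent, the maximum principle holds in all of them. Otherwise one of them is anomalous.*

**Proof.** Let $c$ be persistent. The function $F=\Delta+\psi^0c$ is measurable in $t$ and, for almost every $t$, continuous in $u$. The set

$$W=\{u\in\mathbb R^m:(s,u)\notin\Gamma\text{ for almost all }s\}$$

is Borel by Fubini's theorem, and it contains $U$. It suffices to show that $\kappa_\Gamma(W)=0$.

Suppose otherwise. The selection theorem gives $\varepsilon>0$, a set $B$ of positive measure, and a measurable $v\colon B\to W$ with $\Delta(t,v(t))\ge2\varepsilon$ on $B$. By the Lusin and Scorza-Dragoni theorems, we may assume that $B$ is compact and $(s,t)\mapsto F(s,v(t))$ is continuous on $B\times B$. Passing to a portion of $B$ of positive measure and small diameter, we make the oscillation of this function at most $\varepsilon$. Since $v(t)\in W$, for each $t\in B$ and almost all $s\in B$ we have

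$$\psi^0c(s,v(t))\ge F(s,v(t))\ge F(t,v(t))-\varepsilon\ge\psi^0c(t,v(t))+\varepsilon.$$

This is impossible if $\psi^0=0$, and it contradicts (3.1) if $\psi^0>0$.

Now suppose that (3.1) fails for some $B$ and $v$. Its left-hand side is measurable in $t$ by Fubini's theorem. Hence there are a rational number $a$ and a compact $B'\subset B$ of positive measure such that $v|_{B'}$ is continuous and

$$c(t,v(t))<a<\operatorname*{ess\,inf}_{s\in B}c(s,v(t)),\qquad t\in B'.\tag{3.2}$$

Put $K=v(B')$, and let $S\subset\mathbb R^m$ be a Bernstein set. Replacing $S$ by its complement if necessary, assume that $E=B'\cap v^{-1}(S)$ is nonnull. Choose distinct points $u_0,u_+,u_-\notin K$. Let $b_K,b_0,b_+,b_-$ be bounded smooth functions, each equal to one on the corresponding member of the family $K,\{u_0\},\{u_+\},\{u_-\}$ and to zero on the other three. With $G=\mathbb R$ and $x_0=0$, define

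$$U=(K\cap S)\cup\{u_0,u_+,u_-\},\qquad f(u)=b_+(u)-b_-(u),$$

$$f^0(t,u)=a\mathbf 1_{B'}(t)b_K(u)+\sum_{i\in\{0,+,-\}}c(t,u_i)b_i(u)-c(t,u).$$

Then $f^0(t,u_i)=0$. By (3.2) and $c\ge0$, each fixed $u\in K$ satisfies $f^0(t,u)\le0$ almost everywhere. All compact subsets of $U$ are countable, so by Lusin's theorem each control takes only countably many values outside a null set. Its utility is therefore nonpositive almost everywhere, and $u_*\equiv u_0$ is strongly optimal.

As in Lemma 2.3, assumptions (A1) and (A2) hold, and (2.2) tested at $u_\pm$ forces $\psi=0$ and $\psi^0>0$. But $v(t)\in U$ and $f^0(t,v(t))>0$ for $t\in E$. The problem is anomalous. $\square$

The case $c=0$ gives the first row of the table in the Introduction. It remains to ask whether Theorem 3.1(ii) needs its restriction to the first Baire class.

**Theorem 3.3.** *The assertion that the maximum principle holds in every problem $(P)$ with a capacitable control set is independent of ZFC. Under the continuum hypothesis it fails already for data of the second Baire class. In Laver's model it is true.*

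**Proof.** Under the continuum hypothesis there is a Lusin set, that is, an uncountable set $U\subset\mathbb R$ whose intersection with every meager set is countable. The classical covering argument for such sets shows that $U$ is capacitable, as follows.

Let $A$ be compact and $U$-thin. Each $d\in U$ has $\kappa_A(\{d\})=0$. By compactness of $A$, it has neighborhoods of arbitrarily small capacity. Hence a countable dense subset of $U$ lies in an open set $V$ with $\kappa_A(V)<\varepsilon$. The set $U\setminus V$ is nowhere dense and thus countable. It follows that $\kappa_A(U)<\varepsilon$ for every $\varepsilon>0$, and Lemma 2.2(ii) applies.

Now take a dense null $G_\delta$ set $R\subset\mathbb R$, and put $A=\{(t,u):u-t\in R\}$. Each singleton has $\kappa_A(\{u\})=0$, and all compact subsets of $U$ are countable. Hence $A$ is $U$-thin. Since $U$ is not meager, it meets $t+R$ for every $t$. Lemma 2.3 gives an anomalous problem, and $\mathbf 1_A$ is of the second Baire class.

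For the other direction, let $\mathfrak b$ be the least cardinality of a subset of $\mathbb N^{\mathbb N}$ not contained in a $\sigma$-compact set. Suppose that

$$\text{every nonnull set of reals has a nonnull subset of cardinality less than }\mathfrak b.\tag{3.3}$$

Let $U$ be capacitable and $\kappa_\Gamma(U)>0$. Choose a nonnull $X\subset\Gamma^-(U)$ with $|X|<\mathfrak b$, and choose $u_t\in\Gamma_t\cap U$ for $t\in X$. The Borel set $\Gamma$ is a continuous image of $\mathbb N^{\mathbb N}$. Selecting a preimage of each point $(t,u_t)$, we see that all these points lie in a $\sigma$-compact subset of $\Gamma$. Some compact $A\subset\Gamma$ therefore has $\kappa_A(U)>0$, contrary to Lemma 2.2(ii).

It remains to check (3.3) in Laver's model [16], obtained by a countable support iteration of Laver forcing of length $\omega_2$ over a model of the continuum hypothesis. In this model $\mathfrak b=\aleph_2$. The iteration has the $\aleph_2$-chain condition, each intermediate model $M_\alpha$, $\alpha<\omega_2$, has $\aleph_1$ reals, and no real first appears at a stage of uncountable cofinality. The iteration and its tails preserve outer Lebesgue measure ([13]; see also [6, Chs. 6, 7]).

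Fix a name for a nonnull set $X$. For each name for a real at an intermediate stage, choose a maximal antichain deciding its membership in $X$. For each name for a null $G_\delta$ set at such a stage, choose a name for a point of $X$ outside it. Closing under these choices in $\omega_1$ steps gives $\alpha<\omega_2$ such that $X\cap M_\alpha$ belongs to $M_\alpha$ and is nonnull there. This set has cardinality $\aleph_1$ and remains nonnull in the final model. This proves (3.3). $\square$

## 4. EXAMPLE

We now show that the obstruction occurs with elementary data and a convex control set. Let $p(t)=(\cos t,\sin t,0)$ be a seasonal price vector. A fixed penalty is charged whenever the revenue $\langle p(t),u\rangle$ falls short of one. Put $\chi(t,u)=1$ if $\langle p(t),u\rangle<1$, and $\chi(t,u)=0$ otherwise. Consider the problem $(P1)$ with $G=\mathbb R^3$:

$$-\int_0^\infty e^{-t}\big[\|x(t)\|^2+\|u(t)\|^2+3\chi(t,u(t))\big]\,dt\to\max,$$

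$$\dot x(t)=u(t),\qquad x(0)=0,\qquad u(t)\in U_h.$$

The control set is determined by a set $E\subset[0,2\pi)$ and a function $h\colon E\to[-1,1]$:

$$U_h=\{u:u_1^2+u_2^2<1,\ |u_3|\le1\}\cup\{q(t):t\in E\},\qquad q(t)=(\cos t,\sin t,h(t)).$$

The set $U_h$ is bounded. It is convex, since the disc is strictly convex and at most one point lies above each point of the circle. The utility is upper semicontinuous.

Put $\widetilde E=\bigcup_{k\ge0}(E+2\pi k)$, and extend $h$ and $q$ periodically to $\widetilde E$. Call $h$ *nowhere measurable* if it has no measurable restriction to a measurable subset of $E$ of positive measure. This holds if $E$ has inner measure zero. By Lusin's theorem, it also holds if the graph of $h$ contains no uncountable compact set.

**Lemma 4.1.** *Let $h$ be nowhere measurable. Then $x_*\equiv0$, $u_*\equiv0$ is the unique strongly optimal pair in $(P1)$, up to changes of the control on null sets. It satisfies* (A1) *and* (A2)*. For every multiplier, condition (2.2) fails at all $t\in\widetilde E$.*

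**Proof.** For $u\in U_h$, the equality $\chi(t,u)=0$ means that $t\in\widetilde E$ and $u=q(t)$. Given a control, the set $\{t:\chi(t,u(t))=0\}$ is measurable, and $h(t)=u_3(t)$ on it. It is therefore null. The objective value equals

$$-3-\int_0^\infty e^{-t}\big[\|x(t)\|^2+\|u(t)\|^2\big]\,dt,$$

which proves the first assertion. Assumption (A1) holds with $\gamma=1$ and $\varphi=2$. Since $x(\zeta;t)=\zeta$, assumption (A2) holds for $\|\zeta\|<1$ with $\lambda(t)=2e^{-t}$.

By (2.1), $\psi$ is constant, and

$$\Delta(t,u)=\langle\psi,u\rangle+\psi^0e^{-t}\big[3-3\chi(t,u)-\|u\|^2\big].$$

The origin is interior to $U_h$, and $\chi=1$ near it. If $\psi\ne0$, a small positive multiple of $\psi$ violates (2.2) at every $t$. If $\psi=0$, then $\psi^0>0$ and $\Delta(t,q(t))\ge\psi^0e^{-t}>0$ on $\widetilde E$. $\square$

**Theorem 4.1.** (i) *There is an $h$ such that the unique optimal pair in $(P1)$ violates (2.2) at every $t\ge0$, for every multiplier.*

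(ii) *There is an $h$ such that $U_h$ is universally measurable and the same violation occurs on a set of full outer measure in every bounded time interval.*

(iii) *Under the continuum hypothesis, the violation in* (ii) *can occur at every $t$. On the other hand, it is consistent with ZFC that, in every problem $(P)$ with universally measurable $U$, the multiplier of Lemma 2.1 violates (2.2) only on a set of inner measure zero.*

**Proof.** (i) A Bernstein set in the plane meets every segment $\{t\}\times[-1,1]$. Choose $h$ on $E=[0,2\pi)$ with its graph in this set, and apply Lemma 4.1.

(ii) A set is *universally null* if it is null for every finite nonatomic Borel measure. Such a set is universally measurable and contains no uncountable compact set. Let $X\subset\mathbb R$ be a nonnull set of the least possible cardinality. Grzegorek's theorem [10] provides a universally null set $Y\subset[-1,1]$ of the same cardinality. By the Lebesgue density theorem, $E=(X+\mathbb Q)\cap[0,2\pi)$ has full outer measure, and it also has this cardinality. Let $h\colon E\to Y$ be a bijection.

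The graph of $h$ is universally null. Indeed, let $\mu$ be a finite nonatomic Borel measure on the plane, let $\nu$ be its second marginal, and let $D$ be the countable set of atoms of $\nu$. Then $Y\setminus D$ is $\nu$-null. The part of the graph with second coordinate in $D$ is countable, because $h$ is injective. Hence the whole graph is $\mu$-null. It follows that $h$ is nowhere measurable and $U_h$ is universally measurable, so Lemma 4.1 applies.

(iii) Under the continuum hypothesis, $Y$ has the cardinality of the continuum. The same construction then works with $E=[0,2\pi)$.

Rosłanowski and Shelah [20] proved the consistency of the following statement: every function $\mathbb R\to\mathbb R$ agrees with some Borel function on a nonnull set. By the isomorphism theorems for Borel spaces and measures [14, Theorems 15.6 and 17.41], it extends to functions $B\to\mathbb R^m$, where $B$ is a Borel set of times of positive measure.

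Assume this statement, and suppose that $\Gamma^-(U)$ contains such a set $B$. Choose any $v(t)\in\Gamma_t\cap U$ for $t\in B$, and a Borel function $g$ agreeing with $v$ on a nonnull set. The set $\{t\in B:g(t)\in\Gamma_t\cap U\}$ is nonnull, and it is measurable because $U$ is universally measurable. This contradicts the fact that $\Gamma$ is $U$-thin. $\square$

**Remark 4.1.** The function $h$ from part (ii) also shows that LB measurability in Theorem A cannot be replaced by universal measurability, either for the utility alone or for the constraint alone.

For the utility, let $A=\{(t,q(t)):t\in\widetilde E\}$. This set is universally measurable and $\mathbb R^3$-thin. The proof of Lemma 2.3 gives an anomalous problem with $U=\mathbb R^3$ and $f^0=e^{-t}\mathbf 1_A$. This utility is Borel in $t$, upper semicontinuous in $u$, and measurable along every control.

For the constraint, put $q(t)=0$ outside $\widetilde E$ and take

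$$U(t)=[0,q(t)]\times[-1,1]\subset\mathbb R^4,\qquad\dot x=u_4,\qquad f^0=e^{-t}(u_1\cos t+u_2\sin t).$$

The data are linear in $u$, and the values $U(t)$ are compact and convex. Write $r=(u_1^2+u_2^2)^{1/2}$. The part of the graph with $r=0$ is Borel. The rest is the preimage of $A$ under $(t,u)\mapsto(t,(u_1,u_2,u_3)/r)$ on the Borel set $0<r\le1$, $|u_4|\le1$. Hence the graph is universally measurable. Every control has $r=0$ almost everywhere, since $u_3/r=h$ wherever $r>0$. Thus $u_*\equiv0$ is strongly optimal. Condition (2.2) with $u_4=\pm1$ forces $\psi=0$, and it then fails on $\widetilde E$.

These examples use the axiom of choice. We finally consider coanalytic control sets, which are defined by a single universal quantifier applied to a Borel condition.

**Theorem 4.2.** *The following statements are equivalent:*

(a) *the maximum principle holds in every problem $(P)$ with a coanalytic control set;*

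(b) *no problem $(P1)$ with coanalytic $U_h$ is anomalous;*

(c) *every $\mathbf\Sigma^1_2$ set of reals is Lebesgue measurable.*

*They are independent of ZFC. Under Gödel's axiom of constructibility there is a coanalytic $U_h$ for which the optimal pair violates (2.2) at every $t$, for every multiplier.*

**Proof.** We use Kondô's theorem [14, Theorem 36.14]: a coanalytic subset of a product of Polish spaces contains the graph of a function defined on its whole projection, and this graph can be chosen coanalytic.

Clearly (a) implies (b). If (c) fails, take a nonmeasurable $\mathbf\Sigma^1_2$ subset of $[0,2\pi)$ and remove from it a Borel subset of maximal measure. This leaves a nonnull $\mathbf\Sigma^1_2$ set $E$ of inner measure zero. It is the projection of a coanalytic subset of $[0,2\pi)\times[-1,1]$, so there is a function $h\colon E\to[-1,1]$ with a coanalytic graph. Then $U_h$ is coanalytic, and $(P1)$ is anomalous by Lemma 4.1. Thus (b) implies (c).

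Assume (c), and let $U$ be coanalytic. Apply Kondô's theorem to $\Gamma\cap([0,\infty)\times U)$. The resulting function has domain $\Gamma^-(U)$, and its preimages of open sets are $\mathbf\Sigma^1_2$. It is therefore measurable, with measurable domain. Since $\Gamma$ is $U$-thin, this domain is null. This proves (a).

Martin's axiom together with $2^{\aleph_0}>\aleph_1$ implies (c) [18]. The axiom of constructibility gives a nonmeasurable set $D\subset\mathbb R$ such that both $D$ and its complement are $\mathbf\Sigma^1_2$ [12, Ch. 25]. Each hypothesis is consistent with ZFC, which proves independence.

In the latter case there is a Borel set of positive measure within which both $D$ and its complement have inner measure zero. A Borel isomorphism preserving null sets transfers this decomposition to a partition of $[0,2\pi)$ into two $\mathbf\Sigma^1_2$ sets $E_\pm$ of inner measure zero. Use Kondô's theorem to define $h$ with a coanalytic graph, taking values in $[1/2,1]$ on $E_+$ and in $[-1,-1/2]$ on $E_-$. If $h$ is measurable on a measurable set, its sign splits this set into measurable subsets of $E_+$ and $E_-$, both of which are null. Hence $h$ is nowhere measurable, and Lemma 4.1 applies with $E=[0,2\pi)$. $\square$

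Coanalytic constraints can arise from smooth data. Suppose that an action $a$ is permitted exactly when a prescribed behavior is optimal for another agent, whose utility depends on $a$. Every coanalytic set is an incentive constraint of this kind.

**Proposition 4.1.** *For every coanalytic $C\subset\mathbb R^m$ there is a $C^\infty$ function $g$ such that $w\equiv0$ is strongly optimal in the scalar problem*

$$\int_0^\infty g(t,y(t),w(t),a)\,dt\to\max,\qquad\dot y=e^{-t}w,\quad y(0)=0,\quad|w|\le1,$$

*if and only if $a\in C$.*

**Proof.** If $C=\mathbb R^m$, take $g=0$. Otherwise write the analytic set $\mathbb R^m\setminus C$ as the projection of $\bigcap_jO_j$, where the sets $O_j\subset\mathbb R^m\times(0,1)$ are open and decreasing. Choose a Whitney covering of each $O_j$ by balls $B$ such that the concentric triples $3B$ lie in $O_j$ and each point belongs to finitely many of them. List the balls of all these coverings as $B_1,B_2,\dots$, with radii $r_k$.

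Take smooth functions $0\le\phi_k\le1$ equal to one on $B_k$ and to zero outside $2B_k$. Choose $t_k\ge1$ with $t_{k+1}>t_k+1$ and $e^{-t_k}<r_k$, and smooth $b_k\ge0$ supported in $[t_k,t_k+1]$ with maximum one. Put

$$\Phi(t,a,y)=\sum_kb_k(t)\phi_k(a,y),\qquad g=\Phi_t+e^{-t}w\,\Phi_y.$$

Then $J_T=\Phi(T,a,y(T))$, which vanishes for $w\equiv0$.

If $a\notin C$, choose $\eta\in(0,1)$ with $(a,\eta)\in\bigcap_jO_j$. Steer $y$ to $\eta$ in finite time and keep it there. The point $(a,\eta)$ lies in infinitely many $B_k$, so $\limsup_{T\to\infty}J_T=1$ and $w\equiv0$ is not strongly optimal.

If $a\in C$, consider any trajectory. It has a limit $\eta$, and $|y(t)-\eta|\le e^{-t}$. If $J_T\ne0$ for some $T\in[t_k,t_k+1]$, then $(a,\eta)\in3B_k$. This point lies in only finitely many $O_j$, and hence in only finitely many $3B_k$. Thus $J_T=0$ for all large $T$, and $w\equiv0$ is strongly optimal. $\square$

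Consequently, ZFC does not decide whether the maximum principle holds in all problems $(P1)$ whose control set is the incentive constraint of such a smooth scalar problem.
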